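# Active Learning of Smooth Decision Boundaries from an Arbitrary Pool

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the minimax rates for learning a smooth decision boundary when labels can be requested only in an unlabeled pool with arbitrary distribution. Earlier optimal strategies need membership queries. For an $\alpha$-Hölder boundary in dimension $d$ and noise exponent $\kappa$, correctly classifying all data at distance at least $\Delta$ from the boundary takes
$$\Delta^{-(d-1)/\alpha-2(\kappa-1)}+\Delta^{-(d-1)/2}$$
labels. The first term is the cost with membership queries. The price of the pool is therefore additive, and depends on neither smoothness nor noise. In excess risk, the pool matches every membership-query rate that is not faster than $1/n$.

Our strategies adapt to the distributional parameters and allow boundaries of any topology. They rest on a combinatorial quantity that characterizes the label complexity of general classes of boundaries. We compute it for Hölder classes using the Yomdin–Gromov algebraic lemma.

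## 1 Introduction

An active learner chooses which labels to pay for. With *membership queries* it may ask about any point of the feature space. In the *pool-based* setting, which is the usual one in practice, it may ask only about examples that actually occur.

The benchmark nonparametric problem is that of Castro and Nowak [3]. The decision boundary is the graph of an $\alpha$-Hölder function of $d-1$ variables, and an exponent $\kappa$ limits how noisy the labels are near it. Locatelli, Carpentier and Kpotufe [15] gave a strategy that adapts to $\alpha$ and $\kappa$. It locates the boundary within $\Delta$ using about $\Delta^{-(d-1)/\alpha-2(\kappa-1)}$ labels, with no assumption on the marginal $\mathbb P_X$. It achieves this by ignoring $\mathbb P_X$: like [3, 19], it searches along a grid of vertical lines, whether or not there are data near them. If the data have gaps, or lie on a curved surface, a pool cannot answer these queries.

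This reliance on membership queries has been pointed out before [18, 21]. The pool-based bounds of Wang [18] assume a density comparable to a smooth function, and they are slower than the rates of [3]. Without assumptions on the marginal, the general theory is discouraging. Even halfplanes have infinite star number, and in the worst case a pool gives no gain over passive learning [6, 11]. Recent work compares pools with membership queries for halfspaces [16] and for realizable VC classes [17]. To our knowledge, the pool-based complexity of the model of [15] was not known.

We determine it, up to logarithmic factors.

- The label complexity at distance $\Delta$ is the sum displayed in the abstract, and it is attained adaptively (Theorems 1 and 3).
- For every class of boundaries with a common Hölder modulus, the label complexity is given by a two-scale *peak number* (Theorem 3).
- We find the minimax excess risk for all values of the three exponents $(\alpha,\kappa,\kappa')$ of [15], and attain it adaptively (Theorems 2 and 4). This also settles the range $\kappa'\le\kappa-1$, which [15] left open for membership queries.

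**The ideas and their origins.** The term $\Delta^{-(d-1)/2}$ comes from Dasgupta's example [6]. Data lie on a convex surface, and a hyperplane cuts off one small cap, which must be found by exhaustive search. The same exponent appears for noiseless learning with a margin [2]. A standard remedy for noise is to repeat each query [12, 11], here up to $\Delta^{-2(\kappa-1)}$ times. This suggests that the two costs multiply.

They do not, because noise is informative. A place that is expensive to label must be close to the boundary, so an expensive search takes place among boundaries that nearly agree on the data. The peak number counts how many caps can be hidden under this constraint. The difficulty in bounding it is that the boundaries agree only on an arbitrary set, which gives no control of their derivatives. We overcome this with the Yomdin–Gromov lemma [20, 9] and a packing argument going back to Dudley [7].

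Our main strategy queries where surviving hypotheses disagree [5]. Its analysis is a weighted form of a leave-one-out argument known from geometric optimization [4, 8] and noiseless active learning [10, 13]. Unlike [15], it does not aggregate separate runs. All parameter values compete in one run.

## 2 Setting

### 2.1 The Active Learning Setting

**Binary classification.** The pair $(X,Y)$ takes values in $[0,1]^d\times\{-1,1\}$, with $d\ge2$. Write $\mu(x)=\mathbb E[Y\mid X=x]$ and $\operatorname{sign}0=1$. The excess risk of a classifier $f$ is
$$\mathcal E(f)=\int_{f\mu<0}|\mu|\,d\mathbb P_X .$$

**Pool-based sampling.** Unlabeled data are free, so the learner knows $\mathbb P_X$. At each of at most $n$ steps it chooses a set $B$ with $\mathbb P_X(B)>0$ and receives a fresh example drawn from $\mathbb P(\cdot\mid X\in B)$. Section 4.3 shows that a pool of polynomial size suffices for the risk bounds.

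### 2.2 The Nonparametric Setting

Fix an arbitrary integer $A\ge2$. It only delimits the unknown parameters:
$$\alpha\in[1/A,A],\qquad \lambda,\kappa\in[1,A],\qquad \kappa'\in(0,A],\qquad c\in[1/A,1/2].$$
The letter $K$ denotes constants that depend only on $d$ and $A$ and may change from line to line. We abbreviate
$$D=d-1,\qquad \rho=D/\alpha,\qquad b=\kappa-1.$$

**Definition 1 (Hölder smoothness).** Let $\nu=\lceil\alpha\rceil-1$. The class $\Sigma(\lambda,\alpha)$ consists of the functions $g:[0,1]^D\to[0,1]$ whose partial derivatives of orders $1,\dots,\nu$ are bounded by $\lambda$, and whose derivatives of order $\nu$ are $(\alpha-\nu)$-Hölder with constant $\lambda$ for $\|\cdot\|_\infty$.

For $\alpha'\le\alpha$ we have $\Sigma(\lambda,\alpha)\subset\Sigma(d\lambda,\alpha')$. Call a class $\mathcal G$ *admissible* if $\mathcal G\subset\Sigma(d^2A,1/A)$ and $\mathcal G$ contains the constants in $[0,1]$.

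Cut $[0,1]^d$ into $A^d$ equal cubes, called *blocks*. Let $\mathcal F(\mathcal G)$ be the set of functions that on each block have the form
$$F(x)=\pm\big(x_i-g(x_{-i})\big),\qquad g\in\mathcal G .$$
The sign, the coordinate $i$ and the function $g$ may depend on the block. Note that $|F|\le1$.

**Assumption 1 (Boundary).** The Bayes classifier is $\operatorname{sign}F^*$ for some $F^*\in\mathcal F(\mathcal G)$.

**Assumption 2 (Geometric noise condition).** Whenever $F^*(x)\ne0$,
$$\operatorname{sign}(F^*(x))\,\mu(x)\ge c\,|F^*(x)|^{\kappa-1}.$$

The model of [15] is the case of a *fragment*, $F^*(x)=x_d-g^*(x_{-d})$ everywhere. Our lower bounds use only fragments. Blocks let the upper bounds also cover any compact hypersurface of smoothness $\alpha>1$ that bounds a subset of $(0,1)^d$. For large $A$, take local graphs on the blocks near the surface and $g\equiv0$ or $g\equiv1$ elsewhere. This makes $F^*$ comparable to the signed distance.

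We write $\mathcal P(\mathcal G,\kappa)$ for the problems $(\mathbb P_{X,Y},F^*)$ that satisfy both assumptions, and $\mathcal P(\alpha,\kappa)$ when $\mathcal G=\Sigma(\lambda,\alpha)$. Nothing is assumed about $\mathbb P_X$.

A pool cannot reveal the boundary where there are no data. The counterpart of a sup-norm guarantee is the following.

**Definition 2 (Accuracy).** A classifier is *$\Delta$-accurate* if it equals $\operatorname{sign}F^*$ at $\mathbb P_X$-almost every $x$ with $|F^*(x)|\ge\Delta$. Let $n^*(\mathcal G,\kappa,\Delta)$ be the least budget with which some pool-based strategy is $\Delta$-accurate with probability at least $3/4$ on every problem in $\mathcal P(\mathcal G,\kappa)$.

## 3 Main Results

### 3.1 Adaptive Algorithm

**Sites and tests.** Given $\omega\in(0,1]$, cut the blocks into equal cubes on which every $F\in\mathcal F(\Sigma(d^2A,1/A))$ varies by at most $\omega/4$. This takes $W\le(2/\omega)^K$ cubes. Those of positive mass are *sites*. For a site $Q$, let $F(Q)$ be the value of $F$ at its center, and let $\mu(Q)=\mathbb E[Y\mid X\in Q]$. For $\delta\in(0,1/2)$, put
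$$\bar J=\lceil\log_2(4A(2/\omega)^A)\rceil,\qquad \Lambda=\lceil2\log(4W\bar J/\delta)\rceil .$$

Each site carries one sequence of independent labels from $\mathbb P(\cdot\mid X\in Q)$, which are requested when first needed. Let $\hat\mu_j(Q)$ be the average of the first $4^j\Lambda$ of them.

The *test with cap* $J\le\bar J$ visits the levels $j=1,\dots,J$. It stops and returns $\operatorname{sign}\hat\mu_j(Q)$ at the first level with $|\hat\mu_j(Q)|>2^{-j}$. If there is no such level, it is *undecided*. Its cost is $4^j\Lambda$, where $j$ is the last level visited.

**Hypotheses.** A *model* is a triple $(\mathcal G,\kappa,\epsilon)$ with $\mathcal G$ admissible, $1\le\kappa\le A+1$ and $\omega\le\epsilon\le1$. Its *hypotheses* are the triples $(F,\kappa,\epsilon)$ with $F\in\mathcal F(\mathcal G)$. The model predicts that a test at distance $u\in(0,1]$ from the boundary stops by level
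$$\ell(u)=\min\{j\ge1:\ A^{-1}(u/2)^{b}>2^{1-j}\}.$$
The function $\ell$ is nonincreasing, and
$$2^{\ell(u)}\le4A(2/u)^b.\tag{1}$$

We use three terms.

- A test at $Q$ *refutes* $(F,\kappa,\epsilon)$ if $|F(Q)|>\epsilon$ and the test either returns $-\operatorname{sign}F(Q)$ or completes level $\ell(|F(Q)|)$ without returning a sign.
- The hypothesis *claims* $Q$ for the label $y$ if $yF(Q)>2\epsilon$. The *rank* of this claim is $\ell(|F(Q)|/2)\le\bar J$.
- A site is *$J$-contested* if two unrefuted hypotheses claim it for opposite labels and the smaller of their ranks is $J$. The two may come from different models.

The second kind of refutation is where noise is used as information.

> **Algorithm 1: Resolving contested sites**
>
> **Input:** $n,\delta,\omega$ and a finite list of models.
>
> For $J=1,\dots,\bar J$:
>
> - For $p=2^{-\lceil\log_2W\rceil},\dots,\frac14,\frac12,1$: select each currently $J$-contested site independently with probability $p$, then test all selected sites with cap $J$.
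>
> **Output:** on each site, the label claimed by an unrefuted hypothesis, or $+1$ if there is none.
>
> Let $T=\lceil\log_2(2/\delta)\rceil$. If the cost of a run is about to exceed $n/T$, abandon it and restart with fresh selections. After $T$ abandoned runs, output $+1$.

The cost of the algorithm is governed by a two-scale relative of the star number of [11].

**Definition 3 (Peak number).** For $0<\epsilon\le R$, let $\mathfrak p(\mathcal G;\epsilon,R)$ be the largest $N$ for which there are points $u_1,\dots,u_N$, functions $g_1,\dots,g_N\in\mathcal G$ and a sign $\sigma$ with
$$\epsilon\le\sigma\big(g_i(u_i)-g_k(u_i)\big)\le R\qquad\text{for all }k\ne i .$$
Set
$$\mathfrak C_\kappa(\mathcal G,\epsilon)=\sup_{R\ge\epsilon}R^{-2(\kappa-1)}\,\mathfrak p(\mathcal G;\epsilon,R).$$

Since $\mathfrak p\ge1$, we always have $\mathfrak C_\kappa(\mathcal G,\epsilon)\ge\epsilon^{-2b}$.

### 3.2 Minimax Rates

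**Proposition 1.** *Suppose that*
$$n\ge K\log^5\!\Big(\frac2{\omega\delta}\Big)\sum_{(\mathcal G,\kappa,\epsilon)}\mathfrak C_\kappa(\mathcal G,\epsilon),$$
*where the sum is over the listed models. With probability at least $1-\delta$, the output of Algorithm 1 is $3\epsilon$-accurate for every listed model such that the problem lies in $\mathcal P(\mathcal G,\kappa)$.*

Wrong models in the list cost labels but cannot harm the output. This is what gives adaptivity. Define
$$\chi(\alpha,\kappa)=\max\Big\{\frac{d-1}\alpha+2(\kappa-1),\ \frac{d-1}2\Big\}.$$
Let $\Gamma$ be the grid of step $1/\log n$ in $[1/A,A]\times[1,A+1]$ that starts at $(1/A,1)$.

**Theorem 1 (Adaptive accuracy).** *Let $n\ge K$ and $L=\log(n/\delta)$, with $L^8\le n$. Run Algorithm 1 with $\omega=n^{-A}/2$ and the models*
$$\big(\Sigma(dA,\hat\alpha),\ \hat\kappa,\ (L^8/n)^{1/\chi(\hat\alpha,\hat\kappa)}\big),\qquad(\hat\alpha,\hat\kappa)\in\Gamma .$$
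*For every $(\alpha,\kappa)$ and every problem in $\mathcal P(\alpha,\kappa)$, with probability at least $1-\delta$ the output is $\Delta$-accurate for*
$$\Delta=K\,(L^8/n)^{1/\chi(\alpha,\kappa)}.$$

To pass to the excess risk we use the third assumption of [15]. We add to it that the boundary itself has no mass.

**Assumption 3.** $\mathbb P_X(F^*=0)=0$, and $\int_{|F^*|\le r}|\mu|\,d\mathbb P_X\le Cr^{\kappa'}$ for all $r>0$.

Here $C\ge4^{\kappa'}$ is fixed. Let $\mathcal P(\alpha,\kappa,\kappa')$ be the resulting subclass of $\mathcal P(\alpha,\kappa)$, and set
$$\chi'=\max\Big\{\frac{d-1}\alpha+2\min(\kappa-1,\kappa'),\ \min\Big(\kappa',\frac{d-1}2\Big)\Big\}.$$
The symbol $\lesssim$ hides a constant and a power of $\log n$, both depending only on the parameters.

**Theorem 2 (Adaptive excess risk).** *There is a pool-based strategy, depending only on $n$, $d$ and $A$, such that for all $(\alpha,\kappa,\kappa')$,*
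$$\sup_{\mathcal P(\alpha,\kappa,\kappa')}\mathbb E\,\mathcal E(\hat f_n)\lesssim n^{-\kappa'/\chi'}.$$

**Example 1 (No loss in accuracy).** Theorem 1 matches the membership-query rate of [15] exactly when $(d-1)(\frac12-\frac1\alpha)\le2(\kappa-1)$. This holds whenever $\alpha\le2$. If $\mu$ crosses zero linearly ($\kappa=2$), it holds for every $\alpha$ in dimensions $d\le5$.

**Example 2 (The noise model of [3]).** Suppose that $|\mu|\asymp|F^*|^{\kappa-1}$ and that $\mathbb P_X$ has a bounded density, which may vanish anywhere. Then Assumption 3 holds with $\kappa'=\kappa$. Theorem 2 gives the Castro–Nowak rate $n^{-\kappa/(2\kappa-2+\rho)}$ whenever $\kappa+\rho\ge2$, and in particular for all $\kappa\ge2$.

Up to logarithms, neither theorem can be improved. In fact Algorithm 1 is nearly optimal for every admissible class.

**Theorem 3 (Characterization and lower bound).** *For every admissible $\mathcal G$ and every $\Delta\le1/4$,*
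$$K^{-1}\,\mathfrak C_\kappa(\mathcal G,2\Delta)\ \le\ n^*(\mathcal G,\kappa,\Delta)\ \le\ K\,\mathfrak C_\kappa(\mathcal G,\Delta/3)\log^5(1/\Delta).$$
*For $\mathcal G=\Sigma(\lambda,\alpha)$, both values of $\mathfrak C_\kappa$ are within a factor $K$ of $\Delta^{-\chi(\alpha,\kappa)}$.*

**Theorem 4 (Lower bound on the risk).** *There is $c'>0$, independent of $n$, such that every pool-based strategy satisfies*
$$\sup_{\mathcal P(\alpha,\kappa,\kappa')}\mathbb E\,\mathcal E(\hat f_n)\ge c'n^{-\kappa'/\chi'}.$$
*For strategies with membership queries, the same holds with $\chi'$ replaced by $\rho+2\min(b,\kappa')$.*

Together with the results of [15] for fragments, this gives three regimes. The entries are minimax rates up to logarithms.

| Regime | Membership queries | Pool |
|---|---|---|
| $\kappa'\le b$ | $n^{-\kappa'/(\rho+2\kappa')}$ | the same |
| $\kappa'>b$ and $\rho+2b\ge\min(\kappa',D/2)$ | $n^{-\kappa'/(\rho+2b)}$ | the same |
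| $\rho+2b<\min(\kappa',D/2)$ | $n^{-\kappa'/(\rho+2b)}$ | $n^{-\max(1,\,2\kappa'/D)}$ |

In the first regime a passive learner is already optimal (Proposition 2). In the other two, the pool rate is polynomially faster than $n^{-\kappa'/(\rho+b+\kappa')}$, the passive lower bound that [15] gives for $\kappa>1$.

## 4 Analysis

### 4.1 Counting Peaks in a Hölder Class

The geometric core of the paper is the following estimate.

**Theorem 5.** *Let $\mathcal G=\Sigma(\lambda,\alpha)$ with $1\le\lambda\le d^2A$. For $0<\epsilon\le R\le1$,*
$$\mathfrak p(\mathcal G;\epsilon,R)\le K\big(\epsilon^{-\rho}+R^{-\rho}(R/\epsilon)^{D/2}\big).$$
*Moreover, $\mathfrak p(\mathcal G;\epsilon,\epsilon)\ge\epsilon^{-\rho}/K$ and $\mathfrak p(\mathcal G;\epsilon,1)\ge\epsilon^{-D/2}/K$. Consequently,*
$$K^{-1}\epsilon^{-\chi(\alpha,\kappa)}\le\mathfrak C_\kappa(\mathcal G,\epsilon)\le K\epsilon^{-\chi(\alpha,\kappa)}.$$

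The second term counts $R^{-\rho}$ cells with $(R/\epsilon)^{D/2}$ caps each. After multiplication by $R^{-2b}$ it is a power of $R$, so it is largest at $R=\epsilon$ or at $R=1$. This is why the two costs add.

Within a cell, the boundaries differ essentially by polynomials that are small on the data. Their coefficients can still be large, because the data may lie close to an algebraic variety. The following result lets us change coordinates so that their derivatives become small as well.

**Algebraic Lemma** (Yomdin [20], Gromov [9, §3.3]; see also [1, §1.1]). *Let $Z\subset[-1,1]^k$ be a semialgebraic set of dimension at most $D$, defined by polynomial equations and inequalities whose degrees sum to at most $s$. Then $Z$ is covered by the images of at most $C(k,D,s)$ maps $\phi:(0,1)^D\to Z$ of class $C^2$ whose first and second partial derivatives are bounded by $C(k,D,s)$.*

The constant does not depend on the coefficients of the polynomials.

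### 4.2 Ignoring Caps of Small Mass

Algorithm 1 finds every cap, however light. For the excess risk, caps of mass below $1/n$ can be ignored. The next procedure exploits this by labeling the space from coarse to fine scales.

Take $\omega=n^{-A}/2$, $\delta=n^{-2A}$ and $m=\lfloor n/\log^6n\rfloor$. For $(\hat\alpha,\hat\kappa)\in\Gamma$, write $\hat\rho=D/\hat\alpha$ and $\hat b=\hat\kappa-1$. Let $\epsilon_k=2^{-k}$, and let $k^*$ be the least $k$ with $\epsilon_k\le m^{-1/(\hat\rho+2\hat b)}$. Then $\epsilon_{k^*}\ge\omega$. By the entropy bound for Hölder balls [14], $\mathcal F(\Sigma(dA,\hat\alpha))$ has a sup-norm $\epsilon_k/4$-net $\mathcal N_k$ with $\log|\mathcal N_k|\le K\epsilon_k^{-\hat\rho}$.

> **Algorithm 2: Coarse-to-fine labeling**
>
> **Input:** $(\hat\alpha,\hat\kappa)$. Let $U_0$ be the union of all sites.
>
> For $k=0,\dots,k^*-1$:
>
> 1. For each $J\le\ell(\epsilon_k)$, draw $\lceil m4^{-J}\rceil$ sites independently from $\mathbb P_X(\cdot\mid U_k)$ and test them with cap $J$.
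> 2. Among the $G\in\mathcal N_k$ for which these tests do not refute $(G,\hat\kappa,\epsilon_k)$, choose $G_k$ minimizing the mass of the sites $Q\subset U_k$ with $|G(Q)|\le\epsilon_k$.
> 3. Let $U_{k+1}$ be the union of these sites. Label every other site of $U_k$ by $\operatorname{sign}G_k(Q)$.
>
> Draw $m$ examples from $\mathbb P(\cdot\mid X\in U_{k^*})$. Label $U_{k^*}$ by an empirical risk minimizer among the classifiers $Q\mapsto\operatorname{sign}G(Q)$, $G\in\mathcal N_{k^*}$.

If some $U_k$ is empty, or no $G$ survives, the procedure stops and labels what remains by $+1$. The *passive version* skips the loop and takes $U_{k^*}=U_0$. By (1), every cap used satisfies $4^J\le Km$. Either version therefore uses at most $Km\log^3n$ labels.

**Proposition 2.** *For every problem in $\mathcal P(\alpha,\kappa,\kappa')$ there is $(\hat\alpha,\hat\kappa)\in\Gamma$ such that, with probability at least $1-3\delta$:*

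1. *if $\kappa'>b$, Algorithm 2 has excess risk $\lesssim n^{-\kappa'/(\rho+2b)}+n^{-1}$;*
2. *if $\kappa'\le b$, its passive version has excess risk $\lesssim n^{-\kappa'/(\rho+2\kappa')}$.*

The strategy of Theorem 2 runs both versions at every grid point, runs Algorithm 1 once, and chooses among the outputs by pairwise comparisons.

### 4.3 Remarks on the Procedures

**Finite pools.** Theorem 2 remains true if the learner has only an i.i.d. pool of $n^{2A+1}W\le n^K$ points, each with a single label.

To see this, keep the sites that contain at least $n$ pool points. Let $\mathbb P'$ weight them in proportion to their counts, with the same conditional laws as $\mathbb P$. By Chernoff bounds, outside an event of probability $O(We^{-n/K})$, the dropped sites have total mass at most $2n^{-2A}$, and $d\mathbb P'/d\mathbb P\in[1/2,4]$ on the kept sites. Then $\mathbb P'$ satisfies our assumptions with $4C$ in place of $C$.

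Our strategy samples only from unions of sites, so its run under $\mathbb P'$ can be simulated exactly on the pool. Finally, $\mathcal E_{\mathbb P}\le2\mathcal E_{\mathbb P'}+2n^{-2A}$.

**Scope.** The results count labels, and we make no claim about running time. We have not optimized the powers of the logarithm.

## Conclusion

Under the geometric noise condition, the gains of active learning for smooth boundaries need neither membership queries nor regularity of the marginal. The only additional obstacle in a pool is a noiseless search for one cap of a convex surface. Its cost adds to that of the membership-query problem, and it affects the excess risk only at rates faster than $1/n$.

## Appendix A. Proofs

### A.1 Proof of Proposition 1

Let $\xi$ be the event that $|\hat\mu_j(Q)-\mu(Q)|\le2^{-j}$ for all sites $Q$ and all $j\le\bar J$. By Hoeffding's inequality,
$$\mathbb P(\xi^c)\le2W\bar Je^{-\Lambda/2}\le\delta/2.$$
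On $\xi$, any sign returned at $Q$ is that of $\mu(Q)$. Also, a test that visits a level $j$ with $|\mu(Q)|>2^{1-j}$ returns a sign there.

**Lemma 1.** *Suppose that Assumption 2 holds with exponent $\kappa$, and that $|F^*(x)-F(Q)|\le\epsilon/2$ for all sites $Q$ and all $x\in Q$. On $\xi$, no test refutes $(F,\kappa,\epsilon)$.*

*Proof.* Let $u=|F(Q)|>\epsilon$. Throughout $Q$, the function $F^*$ has the sign of $F(Q)$, and $|F^*|\ge u/2$. Hence
$$\operatorname{sign}(F(Q))\,\mu(Q)\ge A^{-1}(u/2)^b>2^{1-\ell(u)}.$$
On $\xi$ this excludes both kinds of refutation. ∎

Now fix all label sequences, not necessarily in $\xi$, and fix $J$. The test at $Q$ with cap $J$ then has a fixed outcome and a fixed cost $w(Q)$. Given a set $S$ of sites, call $Q\in S$ *essential* if it is $J$-contested when only the tests at $S\setminus\{Q\}$ are used for refutation. Let $\mathfrak C$ denote the sum in the proposition.

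**Lemma 2.** *For every $S$, the essential sites have total cost at most $\mathfrak S=K\bar J\Lambda\mathfrak C$.*

*Proof.* For each essential $Q$, choose one of the two contesting hypotheses as its *witness*. If the test at $Q$ returns $y$, choose the one that claims $-y$. If the test is undecided, choose one whose claim has rank $J$. In both cases the rank is at least $J$.

Group the essential sites by the model of the witness, the label it claims, and the level at which the test returns a sign. Undecided tests form separate groups. There are at most $2(\bar J+1)$ groups per model.

Take a group $Q_1,\dots,Q_N$ with witnesses $F_1,\dots,F_N$, model $(\mathcal G,\kappa,\epsilon)$ and last visited level $j$. By symmetry, suppose that the claimed label is $+1$. Put
$$r=\sup\{u\in(0,1]:\ell(u)\ge j\}.$$
The ranks are at least $j$, so $\epsilon<F_i(Q_i)/2\le r$.

Let $k\ne i$. The test at $Q_i$ does not refute $F_k$, and it returned no sign before level $j$. Thus $|F_k(Q_i)|\le\epsilon$ or $\ell(|F_k(Q_i)|)\ge j$. In either case $|F_k(Q_i)|\le r$.

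We also have $F_k(Q_i)<F_i(Q_i)/2$:

- If the test at $Q_i$ returned $-1$, then $F_k(Q_i)\le\epsilon$.
- If it was undecided, then either $|F_k(Q_i)|\le\epsilon$, or $\ell(|F_k(Q_i)|)>J=\ell(F_i(Q_i)/2)$. In the latter case we use that $\ell$ is nonincreasing.

Therefore
$$\epsilon\le F_i(Q_i)-F_k(Q_i)\le3r\qquad(k\ne i).$$

Split the indices according to the block containing $Q_i$ and the sign and coordinate that $F_i$ uses on this block. Each of the at most $2dA^d$ parts gives a family as in Definition 3. Hence $N\le K\mathfrak p(\mathcal G;\epsilon,3r)$.

By (1), $4^j\le Kr^{-2b}$. The group therefore costs at most
$$K\Lambda r^{-2b}\,\mathfrak p(\mathcal G;\epsilon,3r)\le K\Lambda\,\mathfrak C_\kappa(\mathcal G,\epsilon).$$
Summing over the groups proves the lemma. ∎

**Cost of a run.** Consider the round with parameters $(J,p)$, and condition on the past. Let $U$ be the set of $J$-contested sites before the round, $S$ the selected set, and $U'\subset U$ the $J$-contested set afterwards.

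For $Q\in U$, let $E_Q$ be the event that $Q$ is $J$-contested when only the tests at $S\setminus\{Q\}$ are used. This event contains $\{Q\in U'\}$ and is independent of $\{Q\in S\}$. By Lemma 2,
$$\mathbb E\sum_{Q\in U'}w(Q)\le\sum_{Q\in U}w(Q)\,\mathbb P(E_Q)=\frac1p\,\mathbb E\sum_{Q\in S}w(Q)\mathbf 1_{E_Q}\le\frac{\mathfrak S}p .$$
The next round selects with probability $2p$, so its expected cost is at most $2\mathfrak S$.

The first round for each $J$ makes at most one test in expectation. A test is made only if some claim has rank $J$, and then (1) gives $4^J\Lambda\le K\Lambda\mathfrak C$.

The quantities $\bar J$, $\Lambda$, $T$ and $1+\log W$ are all at most $K\log(2/(\omega\delta))$. A full run therefore has expected cost at most $K\mathfrak C\log^4(2/(\omega\delta))$, which by hypothesis is at most $n/(2T)$. By Markov's inequality, each run is abandoned with probability at most $1/2$. The runs are independent given the labels, so one of them finishes with probability at least $1-\delta/2$.

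**Accuracy.** A site that has been tested with cap $J$ is not $J$-contested. Indeed, a returned sign refutes every opposite claim. An undecided test refutes every claim of rank $J$, because $\ell(|F(Q)|)\le\ell(|F(Q)|/2)=J$.

The round with $p=1$ thus leaves no $J$-contested site. Refutations only accumulate, so at the end of a run no site has opposite unrefuted claims.

Suppose that the problem lies in $\mathcal P(\mathcal G,\kappa)$ for a listed model $(\mathcal G,\kappa,\epsilon)$. On $\xi$, the hypothesis $(F^*,\kappa,\epsilon)$ is unrefuted by Lemma 1. It claims every site that contains a point with $|F^*|\ge3\epsilon$, for the correct label. The output is therefore $3\epsilon$-accurate. ∎

### A.2 Proof of Theorem 5

Here $|\cdot|$ denotes the Euclidean norm.

**Lemma 3.** *Let $t_1,\dots,t_N\in[0,1]^D$ and $B,\theta>0$. Suppose that functions $\psi_i$ and vectors $v_i$ with $|v_i|\le B$ satisfy, for all $k\ne i$,*
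$$\psi_i(t_i)\ge\psi_k(t_i)+\theta,$$
$$\psi_i(t_k)\ge\psi_i(t_i)+\langle v_i,t_k-t_i\rangle-B|t_k-t_i|^2-\theta/4 .$$
*Then $N\le K(1+B/\theta)^{D/2}$.*

*Proof.* Adding the inequalities for $(i,k)$ and $(k,i)$ gives
$$2\theta\le\langle v_i-v_k,t_i-t_k\rangle+2B|t_i-t_k|^2+\theta/2 .$$
Put $y_i=t_i+v_i/(4B)$. Expanding the square yields $2B|y_i-y_k|^2\ge3\theta/2$. The points $y_i$ lie in a ball of radius $\sqrt D+1$, and a volume comparison finishes the proof. ∎

Take a family $(u_i,g_i)_{i\le N}$ as in Definition 3. The map $g\mapsto1-g$ preserves the class, so we may assume $\sigma=1$.

**Case 1: $\alpha\le2$.** Let $v_i=0$ if $\alpha\le1$, and $v_i=\nabla g_i(u_i)$ otherwise. For some $K_1\ge1$ depending only on $d$ and $A$, we have $|v_i|\le K_1$ and
$$g_i(u)\ge g_i(u_i)+\langle v_i,u-u_i\rangle-K_1|u-u_i|^\alpha .$$
Choose $h\le1$ with $K_1h^\alpha=\epsilon/4$. For $t\ge0$ we have $t^\alpha\le h^\alpha+h^{\alpha-2}t^2$. Lemma 3 therefore applies with $\theta=\epsilon$ and $B=K_1h^{\alpha-2}$. It gives $N\le Kh^{-D}\le K\epsilon^{-\rho}$.

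**Case 2: $\alpha>2$.** Partition $[0,1]^D$ into at most $KR^{-\rho}$ cubes of side $h\le R^{1/\alpha}$. It suffices to show that each contains at most $K(R/\epsilon)^{D/2}$ of the points.

Fix a cube $u_0+[0,h]^D$. Keep only the indices whose points lie in it, renumbered from $1$, and set
$$t_i=\frac{u_i-u_0}h,\qquad\psi_i(t)=\frac{(g_i-g_1)(u_0+ht)}R .$$
At $u_k$, all the values $g_i(u_k)$ lie in $[g_k(u_k)-R,\,g_k(u_k)]$. Hence
$$|\psi_i(t_k)|\le1\ \text{ for all }i,k,\qquad\psi_i(t_i)\ge\psi_k(t_i)+\epsilon/R\ \text{ for }k\ne i.\tag{2}$$

Write $\psi_i=P_i+E_i$, where $P_i$ is the Taylor polynomial of degree $\nu\ge2$ at $0$. On $[0,1]^D$, the remainder $E_i$ and its first and second derivatives are bounded by $Kh^\alpha/R\le K$. By (2), $|P_i(t_k)|\le K$ for all $i,k$.

Let $V$ be the space of polynomials of degree at most $\nu$, and let $e_k\in V^*$ be evaluation at $t_k$. Among the $e_k$, choose a basis $(e_a)_{a\in I}$ of their span whose determinant has maximal absolute value. Then $|I|\le\dim V\le K$. By Cramer's rule,
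$$e_k=\sum_{a\in I}c_{ka}e_a\qquad\text{with }|c_{ka}|\le1.$$
The $e_a$ are linearly independent, so there are $\pi_a\in V$ with $\pi_a(t_{a'})=\mathbf 1\{a=a'\}$ for $a,a'\in I$. Applying the expansion of $e_k$ to $\pi_a$ shows that $c_{ka}=\pi_a(t_k)$. Thus
$$P_i(t_k)=\sum_{a\in I}P_i(t_a)\,\pi_a(t_k),\qquad|\pi_a(t_k)|\le1.\tag{3}$$

On the box $[0,1]^D\times[-1,1]^I$, define
$$\Phi_i(t,s)=E_i(t)+\sum_{a\in I}P_i(t_a)s_a,\qquad Z=\{(t,s):s_a=\pi_a(t)\text{ for all }a\in I\}.$$
The first and second derivatives of $\Phi_i$ are bounded by $K$. By (3), the point $z_k=(t_k,(\pi_a(t_k))_{a\in I})$ belongs to $Z$, and $\Phi_i(z_k)=\psi_i(t_k)$.

The set $Z$ is part of a graph over $[0,1]^D$, so it has dimension at most $D$. It is defined by at most $K$ polynomial conditions of degree at most $K$. The Algebraic Lemma covers it by $K$ maps $\phi$ whose first and second derivatives are bounded by $K$.

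Assign each $z_k$ to one of these maps, and write $z_k=\phi(t'_k)$. For a fixed $\phi$, the functions $\Phi_i\circ\phi$ have first and second derivatives bounded by $K$ on $(0,1)^D$. They take the values $\psi_i(t_k)$ at the assigned points $t'_k$. By (2) and Taylor's formula, Lemma 3 applies to the indices assigned to $\phi$, with $B=K$ and $\theta=\epsilon/R$. So each map receives at most $K(R/\epsilon)^{D/2}$ indices. This proves the upper bound.

**Lower bounds.** Let $u_i$, $i\le q^D$, be the centers of the cells of side $1/q$ in $[0,1]^D$. Fix a smooth $\varphi:\mathbb R^D\to[0,1]$ supported in $(-\frac12,\frac12)^D$ with $\varphi(0)=1$, and put $\varphi_i(u)=\varphi(q(u-u_i))$. There is $a_0\in[1/K,1/4]$ such that
$$\tfrac12+\epsilon\sum_is_i\varphi_i\in\Sigma(1,\alpha)\qquad\text{whenever }\epsilon\le a_0q^{-\alpha}\text{ and }|s_i|\le1.\tag{4}$$
For such $\epsilon$, the functions $\frac12+\epsilon\varphi_i$ show that $\mathfrak p(\mathcal G;\epsilon,\epsilon)\ge q^D$.

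Next consider the affine functions
$$g_i(u)=\frac12+\frac{|u|^2-|u-u_i|^2}{8D}.\tag{5}$$
They belong to $\Sigma(1,\alpha)$, take values in $[3/8,5/8]$, and satisfy $g_i(u_i)-g_k(u_i)=|u_i-u_k|^2/(8D)$. Hence $\mathfrak p(\mathcal G;\epsilon,1)\ge q^D$ if $\epsilon\le1/(8Dq^2)$.

In both constructions take the largest permitted $q$. If there is none, use $\mathfrak p\ge1$.

**The value of $\mathfrak C_\kappa$.** The peak number is constant for $R\ge1$, so only $R\in[\epsilon,1]$ matters. The choices $R=\epsilon$ and $R=1$ give the lower bound. For the upper bound, both $R^{-2b}\epsilon^{-\rho}$ and $R^{-2b-\rho}(R/\epsilon)^{D/2}$ are monotone in $R$. Each is therefore at most $\max(\epsilon^{-\rho-2b},\epsilon^{-D/2})$. ∎

### A.3 Proof of Theorem 1

Since $\chi\ge1/2$, every listed $\epsilon$ is at least $n^{-2}\ge\omega$. There are at most $K\log^2n$ models, and by Theorem 5 each has $\mathfrak C_{\hat\kappa}\le Kn/L^8$. Also $\log(2/(\omega\delta))\le KL$. The budget required by Proposition 1 is thus at most $Kn/L$, which is at most $n$ for large $n$.

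Choose $(\hat\alpha,\hat\kappa)\in\Gamma$ with
$$0\le\alpha-\hat\alpha\le\frac1{\log n},\qquad0\le\hat\kappa-\kappa\le\frac1{\log n}.\tag{6}$$
The Hölder classes are nested and $|F^*|\le1$, so the problem lies in $\mathcal P(\Sigma(dA,\hat\alpha),\hat\kappa)$. Moreover, $1/\chi(\hat\alpha,\hat\kappa)\ge1/\chi(\alpha,\kappa)-K/\log n$. The accuracy given by Proposition 1 is therefore at most $3e^K(L^8/n)^{1/\chi(\alpha,\kappa)}$. ∎

### A.4 Proof of Proposition 2 and Theorem 2

We may assume that $n$ is large. If $\kappa'>b$, choose the grid point as in (6). Otherwise choose the same $\hat\alpha$, and $\hat b\in[\kappa',\kappa'+1/\log n]$. All scales $\epsilon_k$ are at least $\omega$, so changing an exponent by $K/\log n$ changes their powers only by constant factors.

Write $\epsilon_*=\epsilon_{k^*}$. Let $G_k^*\in\mathcal N_k$ be within $\epsilon_k/4$ of $F^*$. Then
$$|F^*(x)-G_k^*(Q)|\le\epsilon_k/2\qquad\text{for }x\in Q.\tag{7}$$

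**The last step.** By (7) and Assumption 3, the classifier $Q\mapsto\operatorname{sign}G^*_{k^*}(Q)$ has excess risk at most $C\epsilon_*^{\kappa'}$. Apply Hoeffding's inequality with a union bound over $\mathcal N_{k^*}$. With probability at least $1-\delta$, the excess risk incurred on $U_{k^*}$ is
$$\lesssim\epsilon_*^{\kappa'}+\mathbb P_X(U_{k^*})\sqrt{\epsilon_*^{-\hat\rho}/m}\ \lesssim\ \epsilon_*^{\kappa'}+\mathbb P_X(U_{k^*})\,\epsilon_*^{\hat b}.\tag{8}$$
This proves part 2 of the proposition. For part 1, let $\gamma=\kappa'-b>0$ and work on the event $\xi$.

**The unlabeled region shrinks.** Apply Assumptions 2 and 3 on dyadic shells, and use $\mathbb P_X(F^*=0)=0$:
$$\mathbb P_X(|F^*|\le r)\le\sum_{i\ge0}\frac{C(2^{-i}r)^{\kappa'}}{c\,(2^{-i-1}r)^b}\le C'r^\gamma.\tag{9}$$
By (7) and Lemma 1, $G_k^*$ is never refuted. The choice of $G_k$ therefore gives $\mathbb P_X(U_{k+1})\le\mathbb P_X(|F^*|\le3\epsilon_k/2)$. Hence $\mathbb P_X(U_k)\lesssim\epsilon_k^\gamma$ for all $k$, and (8) is $\lesssim\epsilon_*^{\kappa'}$.

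**Errors made in the loop.** Sites contained in $\{|F^*|\le\omega\}$ contribute at most $C\epsilon_*^{\kappa'}$ in total. On any other site $\mu$ has constant sign, so a wrong label costs $\mathbb P_X(Q)|\mu(Q)|$.

Condition on the label sequences and on $U_k$. Let $B_{G,J}$ be the union of the sites whose test with cap $J$ would refute $(G,\hat\kappa,\epsilon_k)$. The probability that $G$ survives is at most
$$\exp\big(-m4^{-J}\,\mathbb P_X(B_{G,J}\mid U_k)\big).$$
By a union bound, with probability at least $1-\delta$, for all $k$ and all $J\le\ell(\epsilon_k)$,
$$\mathbb P_X(B_{G_k,J}\mid U_k)\lesssim4^J\epsilon_k^{-\hat\rho}/m.\tag{10}$$

Suppose that $Q$ receives at step $k$ a label opposite to the sign of $\mu(Q)$. Let $J$ be the least integer with $|\mu(Q)|>2^{1-J}$, or $\ell(\epsilon_k)$ if that is smaller. Then $|\mu(Q)|\le2^{2-J}$.

We claim that $Q\subset B_{G_k,J}$. If the test with cap $J$ returns a sign, that sign is $\operatorname{sign}\mu(Q)=-\operatorname{sign}G_k(Q)$. If it is undecided, then $J=\ell(\epsilon_k)\ge\ell(|G_k(Q)|)$. Either way it refutes $G_k$.

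By (10) and (1), the excess risk from step $k$ is
$$\lesssim\mathbb P_X(U_k)\sum_{J\le\ell(\epsilon_k)}\frac{2^J\epsilon_k^{-\hat\rho}}m\lesssim\frac{\epsilon_k^{\kappa'-2b-\rho}}n\lesssim\frac1n+\epsilon_*^{\kappa'}.$$
The last inequality compares with the endpoints $\epsilon_k=1$ and $\epsilon_k=\epsilon_*$. There are $O(\log n)$ steps, and $\epsilon_*\lesssim n^{-1/(\rho+2b)}$. This proves Proposition 2.

**Selection.** Run the strategy of Theorem 1 with budget $\lfloor n/3\rfloor$, on the same sites and with the same $\delta$. Run both versions of Algorithm 2 at every grid point. This produces at most $K\log^2n$ candidates.

By Assumption 3, a $\Delta$-accurate classifier has excess risk at most $C\Delta^{\kappa'}$. So if $\kappa'>b$, Theorem 1 and Proposition 2 give candidates with the rates
$$n^{-\kappa'/\max(\rho+2b,\,D/2)}\qquad\text{and}\qquad n^{-\kappa'/\max(\rho+2b,\,\kappa')}.$$
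If $\kappa'\le b$, then $\chi'=\rho+2\kappa'$, and Proposition 2 applies directly. In all cases, with probability at least $1-4\delta$, the best candidate $f^\circ$ satisfies $\mathcal E(f^\circ)\lesssim n^{-\kappa'/\chi'}$.

For each pair of candidates with $w=\mathbb P_X(f\ne f')>0$, draw $m$ examples from $\{f\ne f'\}$. The total number of labels used is at most $n/3+Km\log^5n\le n$. We have
$$\mathcal E(f')-\mathcal E(f)=w\,\mathbb E[Yf(X)\mid f(X)\ne f'(X)].$$
With probability at least $1-\delta$, all these conditional means are estimated within $\zeta=\sqrt{K\log n/m}$. Say that $f$ *beats* $f'$ if the estimate exceeds $\zeta$. Output an unbeaten candidate $\hat f_n$, or any candidate if there is none.

On this event $f^\circ$ is unbeaten, and
$$\mathcal E(\hat f_n)-\mathcal E(f^\circ)\le2\zeta\,\mathbb P_X(\hat f_n\ne f^\circ)\le2\zeta\,\mathbb P_X(|\mu|\le4\zeta)+\tfrac12\big(\mathcal E(\hat f_n)+\mathcal E(f^\circ)\big).$$
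Therefore
$$\mathcal E(\hat f_n)\le3\mathcal E(f^\circ)+4\zeta\,\mathbb P_X(|\mu|\le4\zeta).$$

If $\kappa'\le b$, the last term is $\lesssim n^{-1/2}\le n^{-\kappa'/\chi'}$. Otherwise put $r=n^{-1/(\rho+2b)}$. Since $b/(\rho+2b)<1/2$, we have $4\zeta<cr^b$ for large $n$. Then $\{|\mu|\le4\zeta\}\subset\{|F^*|\le r\}$, and by (9) the last term is $O(r^{\kappa'})$.

Finally, $\kappa'/\chi'\le2A$, so the failure probability $5\delta$ is absorbed in the expectation. ∎

### A.5 Proof of Theorem 3

The upper bound is Proposition 1 with a single model, $\omega=\epsilon=\Delta/3$ and $\delta=1/4$. The statement about Hölder classes follows from Theorem 5.

For the lower bound, fix $R\in[2\Delta,1]$ and a family as in Definition 3 with $\epsilon=2\Delta$ and $N\ge2$. Let $\mathbb P_X$ be uniform on the distinct points
$$z_i=\big(u_i,\ g_i(u_i)-\sigma\Delta\big)\in[0,1]^d .$$
The fragments $F_k(x)=x_d-g_k(x_{-d})$ satisfy
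$$\sigma F_i(z_i)=-\Delta,\qquad\Delta\le\sigma F_k(z_i)\le R\quad(k\ne i).$$

Let $\tau=cR^b\le1/2$. Define problem $k$ by $\mu=\tau\operatorname{sign}F_k$ on the support and $\mu=\operatorname{sign}F_k$ elsewhere. It lies in $\mathcal P(\mathcal G,\kappa)$. Let $P_k$ be the law of the interaction under problem $k$, and let $P_0$ be its law when $\mu=\sigma\tau$ at every $z_i$.

For $\tau\le1/2$, the divergence between labels of means $\tau$ and $-\tau$ is
$$\tau\log\frac{1+\tau}{1-\tau}\le3\tau^2.\tag{11}$$
Hence $\mathrm{KL}(P_0\|P_k)\le3\tau^2\,\mathbb E_0T_k$, where $T_k$ counts the labels seen at $z_k$.

The events $E_k$ that the output is $\Delta$-accurate for problem $k$ are disjoint. By the inequalities of Pinsker and Jensen,
$$\frac34\le\frac1N\sum_kP_k(E_k)\le\frac1N+\sqrt{\frac{3\tau^2n}{2N}}.$$
So $n\ge N/(24\tau^2)\ge NR^{-2b}/K$.

To cover the values of $R$ with $\mathfrak p=1$, put all the mass at $(0,\dots,0,\frac12)$ and take the constant boundaries $\frac12\pm\Delta$. The learner must then distinguish the means $\pm c\Delta^b$. By (11) and Pinsker's inequality, this takes $n\ge\Delta^{-2b}/K\ge R^{-2b}/K$ labels. ∎

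### A.6 Proof of Theorem 4

In both constructions, any remaining mass is placed at $(0,\dots,0,1)$, where $F^*\ge1/4$. Since $C\ge4^{\kappa'}$, Assumption 3 needs checking only for $r<1/4$.

**A bound valid even with membership queries.** Let $\beta=\min(b,\kappa')$ and $\Delta=a_0q^{-\alpha}$. For $s\in\{\pm1\}^{q^D}$, let $F_s$ be the fragment with boundary $\frac12-\Delta\sum_is_i\varphi_i$, which is permitted by (4). Put
$$\mu_s(x)=c\,\big(|x_d-\tfrac12|+\Delta\big)^\beta\operatorname{sign}F_s(x).$$
Spread the mass $\Delta^{\kappa'-\beta}$ evenly over the points $z_i=(u_i,\frac12)$, at which $F_s=s_i\Delta$.

Assumption 2 holds because $|F_s|\le|x_d-\frac12|+\Delta\le1$ and $\beta\le b$. The integral in Assumption 3 is $0$ for $r<\Delta$ and $c\Delta^{\kappa'}$ for $\Delta\le r<1/4$.

Flipping $s_i$ changes $\mu_s$ only above the $i$-th cell, and only at points where $|\mu_s|\le\tau=c(2\Delta)^\beta$. By (11) and the inequalities of Pinsker and Jensen, the total variation distance caused by a flip, averaged over $i$ and $s$, is at most $\sqrt{3\tau^2n/(2q^D)}$. This is at most $1/2$ for $q=\lceil Kn^{1/(D+2\alpha\beta)}\rceil$.

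On average over $i$ and $s$, the point $z_i$ is then misclassified with probability at least $1/4$. The average risk is at least
$$c\Delta^{\kappa'}/4\ge c'n^{-\kappa'/(\rho+2\beta)}.$$

**The additional bound for pools.** Take the least $q$ with $N=q^D\ge2(n+1)$, and the affine functions (5). Let $\Delta=1/(16Dq^2)$ and $z_i=(u_i,\,g_i(u_i)-\Delta)$. Problem $k$ has the fragment $F_k$ with boundary $g_k$, and noiseless labels. We have
$$F_k(z_i)=\frac{|u_i-u_k|^2}{8D}-\Delta .$$
Thus $z_k$ is the only negative point of the support, and $|F_k(z_i)|\ge\Delta$ for all $i$. For $r\ge\Delta$, at most $K(r/\Delta)^{D/2}$ of the points satisfy $|F_k|\le r$.

Give each $z_i$ the mass $p=a_1\Delta^{\max(\kappa',D/2)}$. For a small enough constant $a_1$ we have $Np\le1$, and for $\Delta\le r<1/4$,
$$\mathbb P_X(|F_k|\le r)\le Ka_1r^{\max(\kappa',D/2)}\le r^{\kappa'}.$$
So all these problems belong to $\mathcal P(\alpha,\kappa,\kappa')$.

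Fix the randomness of the learner and of the draws of $X$, and answer $+1$ to every request. This run sees at most $n$ of the points $z_i$ and outputs one classifier. If it does not see $z_k$, it coincides with the run under problem $k$. The classifier is correct on the whole support for at most one $k$.

Hence the excess risk is at least $p$ for at least $N-n-1\ge N/2$ of the problems. The average risk is at least
$$p/2\ge c'n^{-\kappa'/\min(\kappa',D/2)}.$$
The larger of the two lower bounds is of order $n^{-\kappa'/\chi'}$. ∎
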